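\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}

\begin{document}
\title[Large deviations for the Free Meixner Ensemble]
{Large deviations for the Free Meixner Ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Free Meixner Ensemble of Lenczewski consists of independent $n\times n$ complex Gaussian Hermitian block matrices with a distinguished diagonal block of size $r=o(n)$. Under the partial trace over this block, they converge to conditionally free variables with free Meixner laws. We prove that, whenever $r\to\infty$ and $r=o(n)$, the joint law of finitely many such matrices, tested on bounded functions, satisfies a full large deviation principle with speed $nr$. The rate function is convex, does not depend on how $r$ grows, and vanishes only at the limit law. For one matrix with positive block variances, the off-diagonal variance being at most the harmonic mean of the other two, it is the closed convex hull of the rate function for $r=1$, and we compute its Legendre transform. For two or more matrices with positive block variances, no such reduction to bounded rank is possible. In the same range of $r$, we also find the logarithmic tail asymptotics of mixed moments of degree $m\geq 3$, whose speed is $nr^{2/m}$.
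\end{abstract}

\maketitle

\section{Introduction}

Since the work of Voiculescu \cite{V}, limits of independent random matrices under the normalized trace have been described by free probability. Other laws and other notions of independence appear if the trace is taken over a small part of the basis only. Lenczewski \cite{Len} used this effect to realize all free Meixner laws, a family studied by Anshelevich \cite{An1}, by Gaussian matrices.

His model can be written as follows. Let $P$ be the projection onto the first $r=r(n)$ coordinates of $\C^n$, where $1\leq r=o(n)$, and let $P^{\perp}=1-P$. The two {\it partial traces} are
$$
\tau_1(x)=\frac{1}{r}\Tr(Px)\quad{\rm and}\quad \tau_2(x)=\frac{1}{n-r}\Tr(P^{\perp}x).
$$
For each $u\in[d]=\{1,\ldots,d\}$, fix real numbers $\alpha_1(u),\alpha_2(u)$ and nonnegative numbers $\beta_0(u),\beta_1(u),\beta_2(u)$, and put
\begin{equation}\label{Phi}
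\begin{split}
\Phi_u^0(x)&=\sqrt{\beta_0(u)}\,PxP+\sqrt{\beta_1(u)}\,(PxP^{\perp}+P^{\perp}xP)
+\sqrt{\beta_2(u)}\,P^{\perp}xP^{\perp},\\
\Phi_u(x)&=\Phi_u^0(x)+\alpha_1(u)P+\alpha_2(u)P^{\perp}.
\end{split}
\end{equation}
The {\it Free Meixner Ensemble} is the tuple $M$ of matrices $M(u)=\Phi_u(X(u))$, where the $X(u)$ are independent GUE matrices with entries of variance $1/n$. By \cite[Theorems 4.1 and 5.1]{Len}, the expected moments of $M(u)$ under $\tau_1$ tend to those of the free Meixner law with parameters $(\alpha_1(u),\alpha_2(u),\beta_1(u),\beta_2(u))$, and the matrices are asymptotically conditionally free \cite{BLS} with respect to $(\tau_1,\tau_2)$.

Later work went in two directions. The first is convergence for other models. Noiry \cite{N} treated spectral measures of spiked Wigner and Wishart matrices. C\'ebron, Dahlqvist and Gabriel \cite{CDG} and C\'ebron and Gilliers \cite{CG} proved almost sure asymptotic conditional freeness of randomly rotated matrices with respect to a vector state and the trace.

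The second direction, which is the closest to this paper, concerns the probability that the limit law is not observed. For one unitarily invariant matrix and {\it fixed} $r$, Gamboa, Nagel and Rouault \cite{GNR1,GNR2} proved large deviation principles with speed $n$ for the spectral measure and related them to the sum rules of \cite{KS,DKS}. Noiry and Rouault \cite{NR} extended them to spiked models, including the above model with $d=1$, equal variances and fixed $r$. For independent Haar unitaries and a fixed number of vectors, a large deviation principle is due to Austin \cite[Theorem B]{Aus}, and Guionnet, Husson and Reker \cite{GHR} obtained one for the spectrum of a polynomial in Gaussian matrices. For growing rank, Husson and Ko \cite{HK} computed spherical integrals and deduced large deviations with speed $nr$ for the extreme eigenvalues of one deformed Gaussian matrix.

We determine the large deviations of the {\it joint} law $\varphi_n$ of $M$ under $\tau_1$ for all values of the parameters and for {\it growing} $r$, under the sole condition $r=o(n)$ imposed in \cite{Len}. Our results are the following.
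\begin{enumerate}
\item
If $r\to\infty$, then $\varphi_n$, tested on bounded functions, satisfies a full large deviation principle with speed $nr$ (Theorem \ref{main}). The rate function $I_\infty$ is given by a variational formula in terms of operators on Fock spaces. It is convex, it is the same for all such sequences $r(n)$, and it has a unique zero. The two theorems of \cite{Len} follow, with almost sure convergence (Corollary \ref{lln}).
\item
If $d=1$, the variances are positive and $2/\beta_1\geq 1/\beta_0+1/\beta_2$, then $I_\infty$ is the closed convex hull of the rate function $I_1$ for $r=1$, and its Legendre transform is explicit (Theorem \ref{one}). We do not know whether the convex hull description holds without this inequality.
\item
If $d\geq 2$ and $\beta_0(1),\beta_0(2)>0$, then there is no $k$ for which $I_\infty$ is the closed convex hull of the minimum of the rate functions for $r\leq k$ (Theorem \ref{several}).
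\item
If $r\to\infty$, then mixed moments of degree $m\geq 3$ deviate with the smaller speed $nr^{2/m}$, and we identify the constant in the exponent (Theorem \ref{moments}).
\end{enumerate}
The proof of (1) also covers fixed $r$, where it gives a Gaussian counterpart of the theorem of Austin. Our main concern is the case $r\to\infty$.

We start from a version, for several matrices, of the tridiagonal reduction of Trotter \cite{T} and Dumitriu and Edelman \cite{DE}. The use of independent recursion coefficients to obtain large deviations comes from \cite{GNR1,GNR2,Aus}, and Jacobi parameters on a full Fock space appear in \cite{An2}. For fixed $r$, one can conclude by a projective limit of finite-dimensional principles. For growing $r$, the coefficients have unbounded dimension. Moreover, their norms cannot be truncated, since a large eigenvalue has a cost of order $n$ only. We replace both steps by a deterministic estimate which is uniform in $r$ and needs no bound on the norms (Lemma \ref{stab}). The proof of (2) rests on an inequality which decouples the coordinates in the matrix Killip--Simon functional (Lemma \ref{decouple}). The proof of (4) adapts the isoperimetric argument which Augeri \cite{Au1} used for the complete trace, see also \cite{Au2}.

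Section 2 collects known facts on Jacobi parameters and large deviations. The rate functions are constructed in Section 3 and the main theorem is proved in Section 4. Sections 5 and 6 are devoted to the rate function for one and for several matrices, respectively. Moments are treated in Section 7.

\section{Jacobi parameters and joint laws}

The {\it free Meixner law} with parameters $(\alpha_1,\alpha_2,\beta_1,\beta_2)$ is the spectral measure, at the first basis vector, of the Jacobi matrix with diagonal $(\alpha_1,\alpha_2,\alpha_2,\ldots)$ and off-diagonal $(\sqrt{\beta_1},\sqrt{\beta_2},\sqrt{\beta_2},\ldots)$. If $\alpha_1=\alpha_2$ and $\beta_1=\beta_2$, it is the semicircle law with mean $\alpha_2$ and variance $\beta_2$. We denote by $\sigma$ the standard semicircle law on $[-2,2]$, and we put
$$
g(t)=t-1-\log t,\qquad J(x)=\int_2^{\max(|x|,2)}\sqrt{t^2-4}\,dt .
$$
Note that $g(t)-(\sqrt t-1)^2=2g(\sqrt t)\geq 0$.

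Consider a compactly supported measure $\Sigma$ on $\R$ with values in the nonnegative $r\times r$ matrices, such that $\Sigma(\R)=1$ and the part of its support outside $[-2,2]$ is discrete. Write
$$
\Sigma=h\,\sigma+\Sigma_s+\sum_k v_kv_k^*\,\delta_{\lambda_k},
$$
where $\Sigma_s$ is a singular measure on $[-2,2]$, $v_k\in\C^r$, $|\lambda_k|>2$, and each atom outside $[-2,2]$ is repeated according to its rank. Let $\mathcal M_r$ be the set of those $\Sigma$ for which
$$
K(\Sigma)=-\int\log\det h\,d\sigma+\sum_k J(\lambda_k)
$$
is finite. The following sum rule is due to Killip and Simon \cite{KS} for $r=1$ and to Damanik, Killip and Simon \cite{DKS} in general, see \cite[Theorems 2.3 and 2.4]{GNR2}. It will be needed only in Section 5.

\begin{Theorem}\label{sumrule}
Consider block Jacobi matrices with Hermitian $r\times r$ diagonal blocks $A_0,A_1,\ldots$ and positive definite off-diagonal blocks $B_0^{1/2},B_1^{1/2},\ldots$ such that
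$$
\sum_{l\geq 0}\Big(\frac12\Tr A_l^2+\Tr g(B_l)\Big)<\infty .
$$
Their spectral measures $\Sigma$ with respect to the first block are exactly the elements of $\mathcal M_r$, and the above sum equals $K(\Sigma)$.
\end{Theorem}

To define joint laws, let $\mathcal A$ be the full unital free product of $d$ copies of the $C^*$-algebra $C(\R\cup\{\infty\})$. The element $f$ of the $u$-th copy is denoted by $f(\mathsf x_u)$. Every $d$-tuple $y$ of bounded self-adjoint operators defines a representation $a\mapsto a(y)$ of $\mathcal A$. By a {\it word} $w$ of length $|w|$ we mean a product of $|w|$ factors of the form $c(\mathsf x_u)^{\pm1}$, where $c(x)=(x-i)/(x+i)$. Words span a dense subalgebra of $\mathcal A$.

A {\it joint law} is a state on $\mathcal A$. The set $\cS$ of joint laws is compact and metrizable in the weak* topology. For $d=1$, it is the set of probability measures on $\R\cup\{\infty\}$ with the weak topology. We identify a self-adjoint $a\in\mathcal A$ with the function $\varphi\mapsto\varphi(a)$ on $\cS$.

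Let $I:\cS\to[0,\infty]$ be lower semicontinuous and let $a_n\to\infty$. Random elements $\varphi_n$ of $\cS$ satisfy the {\it large deviation principle} with speed $a_n$ and rate function $I$ if
$$
-\inf_{U^{\circ}}I\leq\liminf_{n\to\infty}\frac{\log\PP(\varphi_n\in U)}{a_n}
\leq\limsup_{n\to\infty}\frac{\log\PP(\varphi_n\in U)}{a_n}\leq-\inf_{\overline U}I
$$
for every Borel set $U$. By \cite[Theorem 1.2.3]{DuE}, this holds provided that
\begin{equation}\label{laplace}
\lim_{n\to\infty}\frac1{a_n}\log\EE\, e^{a_nF(\varphi_n)}=\sup_{\cS}\,(F-I)
\end{equation}
for every $F$ in the space $C(\cS)$ of real continuous functions.

\section{Operatorial realization of the rate function}

For $r\geq 1$, consider the Fock space
$$
\mathcal F_r=\bigoplus_{l\geq 0}\cH_l,\qquad \cH_l=(\C^d)^{\otimes l}\otimes\C^r,
\qquad r_l=\dim\cH_l=rd^l .
$$
Let $P_l$ be the projection onto $\cH_l$, and let $\wp(u)\xi=e(u)\otimes\xi$ be the creation operators associated with the canonical basis $(e(u))$ of $\C^d$. On any Hilbert space containing $\cH_0$, we write $P$ for the projection onto $\cH_0$ and define $\Phi_u^0,\Phi_u$ by (\ref{Phi}). These maps are applied to tuples coordinatewise. The Hilbert--Schmidt norm is denoted by $\|\cdot\|_2$.

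\begin{Definition}
{\rm A {\it Jacobi array of rank $r$} is a family $z=(A_l(u),B_l)$, where $l\geq 0$ and $u\in[d]$, of Hermitian operators $A_l(u)$ on $\cH_l$ and positive definite operators $B_l$ on $\cH_{l+1}$, whose {\it energy}
$$
E(z)=\sum_{l\geq 0}\Big(\frac12\sum_u\Tr A_l(u)^2+\Tr g(B_l)\Big)
$$
is finite. We associate with it the operators
$$
x_z(u)=\sum_{l\geq0}\Big(A_l(u)P_l+B_l^{1/2}\wp(u)P_l+\wp(u)^*B_l^{1/2}P_{l+1}\Big),
\qquad y_z(u)=\Phi_u(x_z(u))
$$
and the joint law $\varphi_z(a)=r^{-1}\Tr(Pa(y_z))$.}
\end{Definition}

The {\it trivial array} $o$ has $A_l(u)=0$ and $B_l=1$. Its law does not depend on the rank and is denoted by $\Psi$. Since $(\sqrt t-1)^2\leq g(t)$, we have
\begin{equation}\label{HS}
\|x_z(u)-x_o(u)\|_2^2\leq 2E(z).
\end{equation}
In particular, all these operators are bounded. For a polynomial $p$ in noncommuting variables, we write $\Psi(p)=\langle\Omega,p(y_o)\Omega\rangle$, where $\Omega$ is the vacuum vector of $\mathcal F_1$.

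\begin{Remark}\label{cfree}
{\rm The law $\Psi$ is the conditionally free product of free Meixner laws. Indeed, let $\xi$ be a basis tensor of $\mathcal F_1$ which does not begin with $e(u)$. On the span of the vectors $\wp(u)^k\xi$, $k\geq 0$, the operator $y_o(u)$ acts as a Jacobi matrix. If $\xi=\Omega$, it is that of the free Meixner law $\mu_u$ with parameters $(\alpha_1(u),\alpha_2(u),\beta_1(u),\beta_2(u))$. Otherwise, it is that of the semicircle law $\nu_u$ with mean $\alpha_2(u)$ and variance $\beta_2(u)$.

Now let $u_j\neq u_{j+1}$ for $j<m$, and let $p_1,\ldots,p_m$ be polynomials with $\int p_j\,d\nu_{u_j}=0$ for $j<m$ and $\int p_m\,d\mu_{u_m}=0$. By downward induction on $j$, the vector
$$
p_j(y_o(u_j))\cdots p_m(y_o(u_m))\Omega
$$
is a combination of tensors beginning with $e(u_j)$. For $j=1$ it is therefore orthogonal to $\Omega$. This is conditional freeness in the form used in \cite[Section 5]{Len}, with the pairs of marginal laws $(\mu_u,\nu_u)$.}
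\end{Remark}

For arrays $z=(A_l(u),B_l)$ and $z'=(A_l'(u),B_l')$ of the same rank and for $L\geq 1$, put
$$
\rho_L(z,z')^2=\sum_{l<L}\Big(\sum_u\|A_l(u)-A_l'(u)\|_2^2+\|B_l^{1/2}-(B_l')^{1/2}\|_2^2\Big).
$$
Let $x'$ be a tuple of bounded self-adjoint operators on a Hilbert space $\mathcal K$ containing $\cH_0\oplus\cdots\oplus\cH_L$. We say that $x'$ {\it agrees with $z'$ below level $L$} if $x'(u)\xi=x_{z'}(u)\xi$ for all $u$ and all $\xi\in\cH_0\oplus\cdots\oplus\cH_{L-1}$.

\begin{Lemma}\label{stab}
Let $z,z'$ be Jacobi arrays of rank $r$, let $x'$ agree with $z'$ below level $L$, and let $\varphi'(a)=r^{-1}\Tr(Pa(\Phi(x')))$. Then, for every word $w$,
$$
|\varphi'(w)-\varphi_z(w)|\leq C|w|\left(\frac{1+\sqrt{E(z)/r}}{L}+\frac{\rho_L(z,z')}{\sqrt r}\right),
$$
where $C$ depends only on the numbers $\beta_j(u)$.
\end{Lemma}
{\it Proof.}
Let $\chi=\sum_{l<L}(1-l/L)P_l$, which we also regard as a map from $\mathcal F_r$ to $\mathcal K$. Put $T_u=x'(u)\chi-\chi x_z(u)$. Since $x'$ agrees with $z'$ below level $L$ and $x_z(u)$ is block tridiagonal, we have
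$$
T_u=(x_{z'}(u)-x_z(u))\chi+\frac{R_u-R_u^*}{L},\qquad R_u=\sum_{l<L}B_l^{1/2}\wp(u)P_l .
$$
The first term has Hilbert--Schmidt norm at most $\sqrt2\rho_L(z,z')$. The operator $R_u$ differs from the contraction $\sum_{l<L}\wp(u)P_l$ by an operator of Hilbert--Schmidt norm at most $\sqrt{E(z)}$. Hence $T_u=T_u'+T_u''$, where
$$
\|T_u'\|\leq\frac2L,\qquad \|T_u''\|_2\leq\frac{2\sqrt{E(z)}}{L}+\sqrt2\rho_L(z,z').
$$

Let $y=y_z$ and $y'=\Phi(x')$. As $P\chi=\chi P=P$, we have $y'(u)\chi-\chi y(u)=\Phi_u^0(T_u)$. Consequently,
$$
c(y'(u))^{\pm1}\chi-\chi\,c(y(u))^{\pm1}=\pm2i\,(y'(u)\pm i)^{-1}\Phi_u^0(T_u)(y(u)\pm i)^{-1}.
$$
By telescoping, $w(y')\chi-\chi w(y)$ is a sum of $|w|$ terms of the form $2V_1\Phi_u^0(T_u)V_2$, where $V_1,V_2$ are contractions. Since $P$ has rank $r$,
$$
|\Tr(PV_1\Phi_u^0(T_u)V_2P)|\leq r\|\Phi_u^0(T_u')\|+\sqrt r\,\|\Phi_u^0(T_u'')\|_2 .
$$
The map $\Phi_u^0$ is bounded in both norms by a constant depending only on the $\beta_j(u)$. Finally,
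$$
\Tr\big(P(w(y')\chi-\chi w(y))P\big)=r(\varphi'(w)-\varphi_z(w)),
$$
and the estimate follows.
\hfill $\blacksquare$

\begin{Definition}
{\rm For $\varphi\in\cS$, let
$$
I_r(\varphi)=\inf\{E(z)/r:\ z\ \text{has rank}\ r,\ \varphi_z=\varphi\},
$$
where $\inf\emptyset=\infty$. Let $I_\infty$ be the largest lower semicontinuous function on $\cS$ which does not exceed $\inf_{r\geq 1}I_r$. For $F\in C(\cS)$ and $1\leq r\leq\infty$, put
$$
\Lambda_r(F)=\sup_{\cS}\,(F-I_r).
$$}
\end{Definition}

\begin{Theorem}\label{rate}
Each $I_r$, where $1\leq r\leq\infty$, is lower semicontinuous and vanishes exactly at $\Psi$. For every word $w$ there is $c_w>0$, independent of $r$, such that
\begin{equation}\label{quad}
I_r(\varphi)\geq c_w|\varphi(w)-\Psi(w)|^2 .
\end{equation}
Moreover, $I_\infty$ is convex, and for every $F\in C(\cS)$,
\begin{equation}\label{limit}
\lim_{r\to\infty}\Lambda_r(F)=\sup_{1\leq r<\infty}\Lambda_r(F)=\Lambda_\infty(F).
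\end{equation}
\end{Theorem}
{\it Proof.}
Let $r$ be finite. The function $g$ tends to infinity at $0$ and at $\infty$. By Fatou's lemma, the arrays of rank $r$ with energy at most a given constant thus form a compact set for entrywise convergence. On this set $z\mapsto\varphi_z$ is continuous, by Lemma \ref{stab} with $x'=x_{z'}$ and $L$ large. Hence the sublevel sets of $I_r$ are compact.

Next, apply Lemma \ref{stab} with $z=o$ and $x'=x_{z'}$, and let $L\to\infty$. Since $\rho_L(o,z')^2\leq 2E(z')$, we obtain (\ref{quad}) for finite $r$. Its right-hand side is continuous, so it holds for $r=\infty$ as well. Together with $E(o)=0$, this shows that $\Psi$ is the only zero.

If $z,z'$ have ranks $k,k'$, then their direct sum is an array on $\mathcal F_{k+k'}=\mathcal F_k\oplus\mathcal F_{k'}$, and
$$
E(z\oplus z')=E(z)+E(z'),\qquad \varphi_{z\oplus z'}=\frac{k\varphi_z+k'\varphi_{z'}}{k+k'} .
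$$
Therefore the set of pairs $(\varphi_z,t)$ with $t\geq E(z)/{\rm rank}(z)$ is closed under rational convex combinations. Its closure is the epigraph of $I_\infty$, which is thus convex.

The second equality in (\ref{limit}) follows from the continuity of $F$. For the first one, fix $z$ of rank $k$ and write $r=jk+s$ with $0\leq s<k$. The direct sum of $j$ copies of $z$ and $s$ trivial arrays of rank one has energy at most $rE(z)/k$, and its law tends to $\varphi_z$ as $r\to\infty$. Hence $\liminf_r\Lambda_r(F)\geq F(\varphi_z)-E(z)/k$. We conclude by taking the supremum over $z$ and $k$.
\hfill $\blacksquare$

\section{Large deviations for the random matrix model}

By a GUE matrix of any size we mean a Hermitian matrix with density proportional to $\exp(-n\Tr X^2/2)$, so that its entries have variance $1/n$. Let $X(1),\ldots,X(d)$ be independent $n\times n$ GUE matrices and let $M=\Phi(X)$. The variances $v_{1,1},v_{1,2},v_{2,2}$ of \cite{Len} are our $\beta_0,\beta_1,\beta_2$. The joint law of the ensemble is the random state
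$$
\varphi_n(a)=\tau_1(a(M)),\qquad a\in\mathcal A .
$$

\begin{Theorem}\label{main}
Fix $d\geq1$ and arbitrary parameters $\alpha_j(u)\in\R$, $\beta_j(u)\geq 0$, and suppose that $1\leq r=r(n)=o(n)$. Then, for every $F\in C(\cS)$,
\begin{equation}\label{uniform}
\lim_{n\to\infty}\left(\frac1{nr}\log\EE\,e^{nrF(\varphi_n)}-\Lambda_r(F)\right)=0 .
\end{equation}
If $r\to\infty$, then $\varphi_n$ satisfies the large deviation principle in $\cS$ with speed $nr$ and rate function $I_\infty$. If $r$ is constant, the same holds with rate function $I_r$.
\end{Theorem}

We need two lemmas. In both of them $L$ is fixed, $D_l=r_0+\cdots+r_l$, and $n$ is so large that $n\geq D_L$. Note that $D_L=O(r)=o(n)$.

\begin{Lemma}\label{reduction}
There is a random unitary $U$, equal to the identity on $\cH_0=P\C^n$, such that $U^*XU$ agrees below level $L$ with a random Jacobi array $\zeta=(G_l(u),W_l)$ of the following form. Its entries are independent and are trivial for $l\geq L$. For $l<L$, the $G_l(u)$ are GUE matrices and $W_l=Z_l^*Z_l$, where $Z_l$ is an $(n-D_l)\times r_{l+1}$ matrix of independent centered complex Gaussian variables of variance $1/n$.
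\end{Lemma}
{\it Proof.}
Identify $\cH_0\oplus\cdots\oplus\cH_L$ with the span of the first $D_L$ basis vectors of $\C^n$. Let $\mathcal K_l$ be the orthogonal complement of $\cH_0\oplus\cdots\oplus\cH_l$, and let $\mathcal K_{-1}=\C^n$. Suppose that the block columns with indices smaller than $l$ already have the required form, and that the compressions of the matrices to $\mathcal K_{l-1}$ are independent GUE matrices, independent of these columns. This is true for $l=0$.

With respect to $\mathcal K_{l-1}=\cH_l\oplus\mathcal K_l$, write the compressions as
$$
\left(\begin{array}{cc}G_l(u)&Z(u)^*\\ Z(u)&X'(u)\end{array}\right).
$$
Since $\cH_{l+1}=\bigoplus_u\wp(u)\cH_l$, we can define $Z_l:\cH_{l+1}\to\mathcal K_l$ by $Z_l\wp(u)=Z(u)$. This is a Gaussian matrix as in the statement, and it is almost surely injective. Extend the isometry in its polar decomposition to a unitary $U_l$ on $\mathcal K_l$ which is a measurable function of $Z_l$.

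Conjugation by $1\oplus U_l$ leaves the earlier columns and $G_l(u)$ unchanged, and it replaces $Z(u)$ by $W_l^{1/2}\wp(u)$. By unitary invariance, the $U_l^*X'(u)U_l$ are independent GUE matrices, independent of all entries constructed so far. This completes the induction.
\hfill $\blacksquare$

\begin{Lemma}\label{expmoment}
For fixed $0<\delta<1$, we have $\log\EE\,e^{(1-\delta)nE(\zeta)}=o(nr)$.
\end{Lemma}
{\it Proof.}
The Gram--Schmidt procedure applied to the columns of $Z_l$ gives the Bartlett decomposition $W_l=T^*T$. Here $T$ is upper triangular with independent entries, the $T_{ij}$ with $i<j$ are complex Gaussian of variance $1/n$, and $nT_{jj}^2$ has the gamma law with shape $n-D_l-j+1$. Moreover,
$$
\Tr g(W_l)=\sum_{i<j}|T_{ij}|^2+\sum_j g(T_{jj}^2).
$$
Thus the expectation factorizes. Each of the $O(r^2)$ real Gaussian coordinates of the $G_l(u)$ and of the $T_{ij}$ contributes $\delta^{-1/2}$, and $r^2=o(nr)$.

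There remain $O(r)$ diagonal entries. Let $s=1-\delta$ and write the shape of one of them as $xn$. Then $x=1-O(r/n)$ uniformly, so $x>s$ for large $n$. The corresponding factor equals
$$
\Big(\frac ne\Big)^{sn}\,\frac{\Gamma((x-s)n)}{\Gamma(xn)}\,\delta^{-(x-s)n}.
$$
By Stirling's formula, its logarithm is
$$
n\Big((x-s)\log\frac{x-s}{\delta}-x\log x\Big)+O(\log n)=o(n),
$$
uniformly over these entries, since $x\to1$ and $x-s\to\delta$.
\hfill $\blacksquare$\\

\noindent{\it Proof of Theorem \ref{main}.}
The large deviation principles follow from (\ref{uniform}) by Theorem \ref{rate} and the criterion (\ref{laplace}). Both terms in (\ref{uniform}) are $1$-Lipschitz in $F$ for the supremum norm $\|F\|$. By the Stone--Weierstrass theorem, we may therefore assume that $F(\varphi)$ is a polynomial in the real and imaginary parts of finitely many numbers $\varphi(w)$.

The conjugation of Lemma \ref{reduction} commutes with $\Phi$ and does not change $\varphi_n$. Hence Lemma \ref{stab} gives a constant $C_F>0$, independent of $n$, $r$ and $L$, such that
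\begin{equation}\label{key}
|F(\varphi_n)-F(\varphi_z)|\leq\delta\Big(1+\frac{E(z)}r\Big)+C_F\frac{\rho_L(z,\zeta)}{\sqrt r},
\qquad \delta=\frac{C_F}{L},
\end{equation}
for all arrays $z$ of rank $r$. Fix $L$ so large that $\delta<1/2$. Note also that $|\Lambda_r(F)|\leq\|F\|$.

We begin with the upper bound. The number $F(\varphi_\zeta)$ is at most $\|F\|$, and it is also at most $\Lambda_r(F)+E(\zeta)/r$. Combine these bounds with weights $2\delta$ and $1-2\delta$, and use (\ref{key}) with $z=\zeta$. This gives
$$
F(\varphi_n)\leq\Lambda_r(F)+\delta(1+4\|F\|)+(1-\delta)\frac{E(\zeta)}{r}.
$$
By Lemma \ref{expmoment},
\begin{equation}\label{upper}
\frac1{nr}\log\EE\,e^{nrF(\varphi_n)}\leq\Lambda_r(F)+\delta(1+4\|F\|)+o(1).
\end{equation}

For the lower bound, choose for each $n$ a deterministic array $z=(A_l(u),B_l)$ of rank $r$ such that
$$
F(\varphi_z)-E(z)/r\geq\Lambda_r(F)-\delta .
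$$
Then $E(z)\leq(2\|F\|+1)r$. Let $\widetilde\zeta$ be the array with entries
$$
A_l(u)+G_l(u)\quad{\rm and}\quad\widetilde W_l=B_l^{1/2}W_lB_l^{1/2}
$$
for $l<L$, and trivial entries otherwise. Shifting $G_l(u)$ by $A_l(u)$ produces relative entropy $n\Tr A_l(u)^2/2$. Replacing $Z_l$ by $Z_lB_l^{1/2}$ produces relative entropy $\Tr g(B_l)$ in each of the $n-D_l$ independent rows. Hence the relative entropy of the law of $\widetilde\zeta$ with respect to that of $\zeta$ is at most $nE(z)$. Changing the measure and using Jensen's inequality, we get
$$
\log\EE\,e^{-C_Fn\sqrt r\,\rho_L(z,\zeta)}\geq-C_Fn\sqrt r\,\EE\rho_L(z,\widetilde\zeta)-nE(z).
$$
Together with (\ref{key}), this yields
\begin{equation}\label{lower}
\frac1{nr}\log\EE\,e^{nrF(\varphi_n)}\geq\Lambda_r(F)-\delta(3+2\|F\|)-C_F\frac{\EE\rho_L(z,\widetilde\zeta)}{\sqrt r}.
\end{equation}

We claim that $\EE\rho_L(z,\widetilde\zeta)^2=o(r)$. First, $\EE\|G_l(u)\|_2^2=r_l^2/n=o(r)$. Next, the Powers--St\o rmer inequality \cite{PS} states that $\|A^{1/2}-B^{1/2}\|_2^2\leq\Tr|A-B|$ for nonnegative matrices $A,B$. Splitting $W_l-1$ into its positive and negative parts, we obtain
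$$
\|\widetilde W_l^{1/2}-B_l^{1/2}\|_2^2\leq\Tr\big|B_l^{1/2}(W_l-1)B_l^{1/2}\big|\leq\Tr(B_l|W_l-1|).
$$
By unitary invariance, $\EE|W_l-1|$ is the scalar $\EE\tr|W_l-1|$, where $\tr$ is the normalized trace. The square of this scalar is at most
$$
\EE\tr\big((W_l-1)^2\big)=\frac{D_l^2}{n^2}+\frac{(n-D_l)r_{l+1}}{n^2}=o(1).
$$
Finally, $t\leq 2+2g(t)$ gives $\Tr B_l\leq 2r_{l+1}+2E(z)=O(r)$. This proves the claim, so the last term of (\ref{lower}) tends to zero.

Letting $n\to\infty$ and then $L\to\infty$ in (\ref{upper}) and (\ref{lower}), we obtain (\ref{uniform}).
\hfill $\blacksquare$

\begin{Corollary}\label{lln}
If $1\leq r=o(n)$, then $\tau_1(p(M))\to\Psi(p)$ almost surely and in mean, for every polynomial $p$. Thus the $M(u)$ have free Meixner limit laws under $\tau_1$ and are almost surely asymptotically conditionally free with respect to $(\tau_1,\tau_2)$.
\end{Corollary}
{\it Proof.}
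For $F(\varphi)=c_w|\varphi(w)-\Psi(w)|^2$, we have $\Lambda_r(F)=0$ by (\ref{quad}). Markov's inequality and (\ref{uniform}) give
$$
\PP(|\varphi_n(w)-\Psi(w)|\geq\varepsilon)\leq e^{-nr(c_w\varepsilon^2-o(1))}.
$$
By the Borel--Cantelli lemma, $\varphi_n\to\Psi$ almost surely. By the standard bounds for GUE matrices, $\|X(u)\|\leq 3$ for large $n$ almost surely, and each moment of $\|X(u)\|$ is bounded in $n$. The first fact allows us to replace each variable of $p$ by a bounded function of it, and the second gives uniform integrability.

The matrix $M(u)-\alpha_2(u)-\sqrt{\beta_2(u)}X(u)$ has rank at most $2r=o(n)$ and almost surely bounded norm. By Wigner's theorem, the moments of $M(u)$ under $\tau_2$ tend almost surely to those of $\nu_u$. It remains to use Remark \ref{cfree}.
\hfill $\blacksquare$

\begin{Remark}
{\rm The diagonal part of our limit operator is $\alpha_1(u)P+\alpha_2(u)P^{\perp}$, and the limit law under $\tau_2$ has mean $\alpha_2(u)$. When $\alpha_1(u)\neq\alpha_2(u)$, this differs from the auxiliary formulas in \cite[Corollary 4.2 and Section 5]{Len}, which we do not use. The statements of \cite[Theorems 4.1 and 5.1]{Len} are not affected.}
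\end{Remark}

\section{Rate function for one matrix}

In this section $d=1$ and $\beta_0,\beta_1,\beta_2>0$. After an affine change of variable, we may assume that $\alpha_2=0$ and $\beta_2=1$. Put
$$
\theta=\frac1{\beta_1}-\frac1{2\beta_0}-\frac12,\qquad
q(x)=\Big(\frac1{\beta_1}-1\Big)x^2-\frac{\alpha_1}{\beta_0}\,x+\frac{\alpha_1^2}{2\beta_0}+\log\beta_1 .
$$
In terms of the original parameters, $\theta\geq0$ means that $2/\beta_1\geq1/\beta_0+1/\beta_2$. This includes the case of equal variances with arbitrary $\alpha_1,\alpha_2$.

For a continuous function $f:\R\to\R$, let $f^*=\max_{[-2,2]}f$ and
\begin{align*}
\psi_f(\gamma)&=\gamma-1-\int\log(\gamma-f)\,d\sigma\qquad(\gamma>f^*),\\
\Theta(f)&=\sup_{x\in\R}\Big(\inf_{\gamma>\max(f(x),f^*)}\psi_f(\gamma)-J(x)\Big).
\end{align*}
Since $\psi_f\geq\int f\,d\sigma$, we have $\Theta(f)\in(-\infty,\infty]$.

\begin{Theorem}\label{one}
Under the above assumptions, suppose that $\theta\geq0$. Then, for every real $f\in C(\R\cup\{\infty\})$ and every $1\leq r\leq\infty$,
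$$
\Lambda_r(f)=\sup_{t\in\R}\Theta(f_t),\quad{\rm where}\quad f_t(x)=f(x)-q(x)+\theta(2tx-t^2).
$$
Moreover, $I_\infty$ is the closed convex hull of $I_1$, that is,
$$
I_\infty(\mu)=\sup_f\Big(\int f\,d\mu-\Lambda_1(f)\Big).
$$
\end{Theorem}

The independence of $\Lambda_r(f)$ from $r$ is akin to the additivity of spherical integrals in \cite{HK}. We derive it from the following lemma, in which each coordinate has its own test function.

\begin{Lemma}\label{decouple}
If $f_1,\ldots,f_r:\R\to\R$ are continuous and $\Sigma\in\mathcal M_r$, then
\begin{equation}\label{dec}
\sum_{i=1}^r\int f_i\,d\Sigma_{ii}-K(\Sigma)\leq\sum_{i=1}^r\Theta(f_i).
\end{equation}
Moreover, for every continuous $f:\R\to\R$,
\begin{equation}\label{scalar}
\Theta(f)=\sup_{\mu\in\mathcal M_1}\Big(\int f\,d\mu-K(\mu)\Big).
\end{equation}
\end{Lemma}
{\it Proof.}
To prove (\ref{dec}), we may assume that all $\Theta(f_i)$ are finite. Let $\mathbf f(x)=\diag(f_1(x),\ldots,f_r(x))$. For a Hermitian matrix $S$ such that $S>\mathbf f(x)$ on $[-2,2]$, put
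$$
\Xi(S)=\Tr S-r-\int\log\det(S-\mathbf f)\,d\sigma .
$$
Suppose that, in addition,
\begin{equation}\label{dominate}
v_k^*Sv_k\geq v_k^*\,\mathbf f(\lambda_k)v_k\quad\text{for all }k.
\end{equation}
Then $\Sigma_s$ and the atoms give nonnegative contributions to $\int\Tr((S-\mathbf f)\,d\Sigma)$. As $\Sigma(\R)=1$, it follows that
$$
\sum_i\int f_i\,d\Sigma_{ii}\leq\Tr S-\int\Tr((S-\mathbf f)h)\,d\sigma .
$$
For positive definite $A$ and $h$, we have $\log\det h-\Tr(Ah)\leq-r-\log\det A$. Hence
\begin{equation}\label{dual}
\sum_i\int f_i\,d\Sigma_{ii}-K(\Sigma)\leq\Xi(S)-\sum_kJ(\lambda_k).
\end{equation}
We shall construct a suitable $S$ as the endpoint of an increasing path of matrices.

Fix $\varepsilon>0$. The function $\psi_{f_i}$ is smooth and convex, tends to infinity at $+\infty$, and has infimum at most $\Theta(f_i)$. For $t\geq0$, the equation
$$
\psi_{f_i}(\gamma)=\Theta(f_i)+\varepsilon+t
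$$
therefore has a largest solution $\gamma_i(t)>f_i^*$, and $\psi_{f_i}'$ is positive there. Thus $\gamma_i$ is smooth and increasing, and $\psi_{f_i}'(\gamma_i(t))\gamma_i'(t)=1$. By the definition of $\Theta(f_i)$, for each $x$ there is $\gamma>\max(f_i(x),f_i^*)$ with $\psi_{f_i}(\gamma)<\Theta(f_i)+\varepsilon+J(x)$, so $f_i(x)\leq\gamma_i(J(x))$. For $D(t)=\diag(\gamma_1(t),\ldots,\gamma_r(t))$, these facts read
\begin{equation}\label{Dprop}
1-\int(D(t)-\mathbf f)^{-1}d\sigma=D'(t)^{-1},\qquad \mathbf f(x)\leq D(J(x)).
\end{equation}

Let $V(t)$ be the span of those $v_k$ for which $J(\lambda_k)>t$. This is a decreasing family of subspaces of $\C^r$, so it takes finitely many values, each on an interval. It is zero for $t\geq t_0$, where $t_0$ is any upper bound for the numbers $J(\lambda_k)$. Let $Q(t)$ be the orthogonal projection onto $D'(t)^{1/2}V(t)$, and define
$$
S(t)=D(0)+\int_0^tD'(s)^{1/2}Q(s)D'(s)^{1/2}\,ds .
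$$
This path is piecewise smooth and $0\leq S'(t)\leq D'(t)$. Hence $D(0)\leq S(t)\leq D(t)$, and in particular $S(t)>\mathbf f(x)$ on $[-2,2]$.

If $t<J(\lambda_k)$, then $v_k\in V(t)$, and so $v_k^*S'(t)v_k=v_k^*D'(t)v_k$. Therefore
$$
v_k^*S(t_0)v_k\geq v_k^*D(J(\lambda_k))v_k\geq v_k^*\,\mathbf f(\lambda_k)v_k ,
$$
which means that $S(t_0)$ satisfies (\ref{dominate}). On the other hand, $(S(t)-\mathbf f)^{-1}\geq(D(t)-\mathbf f)^{-1}$ on $[-2,2]$. Since $S'(t)\geq0$, we get from (\ref{Dprop})
\begin{align*}
\frac{d}{dt}\,\Xi(S(t))&=\Tr\Big[\Big(1-\int(S(t)-\mathbf f)^{-1}d\sigma\Big)S'(t)\Big]\\
&\leq\Tr\big[D'(t)^{-1}S'(t)\big]=\Tr Q(t)\leq\#\{k:J(\lambda_k)>t\}.
\end{align*}
Integration gives
$$
\Xi(S(t_0))\leq\Xi(D(0))+\sum_kJ(\lambda_k)=\sum_i\Theta(f_i)+r\varepsilon+\sum_kJ(\lambda_k).
$$
We insert this into (\ref{dual}) and let $\varepsilon\to0$ to obtain (\ref{dec}).

The case $r=1$ of (\ref{dec}) is one half of (\ref{scalar}). For the other half, fix $x$ and put $s=\max(f(x),f^*)$. Choose $x'\in[-2,2]\cup\{x\}$ with $f(x')=s$. Let $\gamma$ be the smallest number in $[s,\infty)$ for which
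$$
b=1-\int(\gamma-f)^{-1}d\sigma\geq0 .
$$
It exists by monotone convergence, and by continuity $b=0$ unless $\gamma=s$. The probability measure $\mu=(\gamma-f)^{-1}\sigma+b\,\delta_{x'}$ then satisfies $\int(\gamma-f)\,d\mu=1$ and
$$
K(\mu)\leq\int\log(\gamma-f)\,d\sigma+J(x)<\infty .
$$
Consequently,
$$
\int f\,d\mu-K(\mu)\geq\lim_{\eta\downarrow0}\psi_f(\gamma+\eta)-J(x)\geq\inf_{\gamma'>s}\psi_f(\gamma')-J(x).
$$
Taking the supremum over $x$ completes the proof.
\hfill $\blacksquare$\\

\noindent{\it Proof of Theorem \ref{one}.}
If $z=(A_l,B_l)$ has rank $r$, then $y_z=x_{z'}$, where $z'$ is obtained from $z$ by replacing $A_0$ and $B_0$ by $A_0'=\alpha_1+\sqrt{\beta_0}A_0$ and $B_0'=\beta_1B_0$. The map $z\mapsto z'$ is a bijection of the set of arrays of rank $r$, and
$$
E(z)-E(z')=\Tr\Big[\frac{(A_0'-\alpha_1)^2}{2\beta_0}-\frac{(A_0')^2}{2}+\Big(\frac1{\beta_1}-1\Big)B_0'+\log\beta_1\Big].
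$$
By Theorem \ref{sumrule}, the spectral measure $\Sigma$ of $y_z$ ranges over $\mathcal M_r$, and $E(z')=K(\Sigma)$. The first two moments of $\Sigma$ are $A_0'$ and $(A_0')^2+B_0'$. Hence
\begin{equation}\label{energy}
E(z)=K(\Sigma)+\Tr\int q\,d\Sigma-\theta\,\Tr\Big[\Big(\int x\,d\Sigma\Big)^2\Big].
\end{equation}

Conjugation of $\Sigma$ by a constant unitary changes neither this expression nor $\varphi_z=r^{-1}\Tr\Sigma$. We may thus assume that $\int x\,d\Sigma=\diag(t_1,\ldots,t_r)$. By (\ref{energy}) and (\ref{dec}),
$$
r\varphi_z(f)-E(z)=\sum_i\int f_{t_i}\,d\Sigma_{ii}-K(\Sigma)\leq\sum_i\Theta(f_{t_i}).
$$
This shows that $\Lambda_r(f)\leq\sup_t\Theta(f_t)$.

Since $\theta\geq0$, we have $\theta s^2=\sup_t\theta(2ts-t^2)$ for real $s$. Therefore (\ref{energy}) with $r=1$ and (\ref{scalar}) give $\Lambda_1(f)=\sup_t\Theta(f_t)$. Direct sums of copies of one array show that $\Lambda_r(f)\geq\Lambda_1(f)$. The formula for $\Lambda_r(f)$ follows for finite $r$, and then for $r=\infty$ by (\ref{limit}). Finally, $I_\infty$ is convex and lower semicontinuous, so it is the Legendre transform of $f\mapsto\Lambda_\infty(f)=\Lambda_1(f)$.
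\hfill $\blacksquare$

\begin{Example}
{\rm The functions $I_1$ and $I_\infty$ differ already for a GUE matrix, where $\theta=0$, $q=0$ and $I_1=K$ on $\mathcal M_1$. Let $|\lambda|>2$, let $\gamma>1$ solve $g(\gamma)=J(\lambda)$, and put $\mu_b=(1-b)\sigma+b\,\delta_\lambda$. For $0<b\leq b_0=1-1/\gamma$,
$$
I_1(\mu_b)=J(\lambda)-\log(1-b),\qquad I_\infty(\mu_b)=\gamma b .
$$
Indeed, $\mu_b$ is a convex combination of $\sigma$ and $\mu_{b_0}$, and $I_1(\mu_{b_0})=\gamma b_0$. This gives $I_\infty(\mu_b)\leq\gamma b$. Conversely, let $\gamma(x)\geq1$ solve $g(\gamma(x))=J(x)$. Take a compactly supported continuous $f$ which vanishes on $[-2,2]$ and satisfies $f(x)\leq\gamma(x)$ and $f(\lambda)=\gamma$. Then $\psi_f=g$ and $\Theta(f)=0$, so $I_\infty(\mu_b)\geq\int f\,d\mu_b=\gamma b$. Thus an atom at $\lambda$ costs at least $J(\lambda)$ in rank one, whereas in growing rank the cost of a small atom is proportional to its mass.}
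\end{Example}

\section{Rate function for several matrices}

For more than one matrix, arrays of unbounded rank cannot be avoided in the definition of $I_\infty$, even after passing to convex hulls. The reason is that a noncommutative test function can detect the simultaneous presence of many outlying eigenvalues.

\begin{Theorem}\label{several}
Suppose that $d\geq2$ and $\beta_0(1),\beta_0(2)>0$. For every $k\geq1$ there is a self-adjoint $a\in\mathcal A$ such that
$$
\Lambda_1(a)=\cdots=\Lambda_k(a)=0<\Lambda_\infty(a).
$$
In particular, $I_\infty$ is not the closed convex hull of $\min(I_1,\ldots,I_k)$.
\end{Theorem}
{\it Proof.}
The number $R=\|y_o(1)\|$ does not depend on the rank. By (\ref{HS}), there is $C_1>0$ such that $\|y_z(1)-y_o(1)\|_2^2\leq C_1E(z)$ for all arrays $z$ of all ranks. The compression of $y_z(1)-y_o(1)$ to the spectral subspace of $y_z(1)$ for $(R+1,\infty)$ is at least the identity. Hence this subspace has dimension at most $C_1E(z)$.

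Fix $m\geq3$ and numbers $4R+4\leq t_1<\cdots<t_m\leq4R+5$. Let $z$ be the array of rank $m$ in which
$$
A_0(1)=\beta_0(1)^{-1/2}\diag(t_1,\ldots,t_m),
$$
$A_0(2)$ is the adjacency matrix of the cycle on $m$ vertices, and all other entries are trivial. Then $E(z)\leq C_2m$, where $C_2$ does not depend on $m$.

The space $\mathcal F_m$ is the direct sum of $m$ copies of $\mathcal F_1$, and on the $j$-th copy $y_z(1)$ is the rank one perturbation $y_o(1)+t_jP$. The spectrum of the latter above $R$ consists of one simple eigenvalue $\lambda_j\geq t_j-R>R+1$. Let $\xi_j$ be a unit eigenvector for it. From $\lambda_j\leq R+t_j\|P\xi_j\|^2$ we get $\|P\xi_j\|^2\geq1/2$. The variational principle then gives $\lambda_{j+1}\geq\lambda_j+(t_{j+1}-t_j)/2$ for $j<m$, so the $\lambda_j$ are distinct. Moreover, with indices taken modulo $m$,
$$
|\langle\xi_j,y_z(2)\xi_{j+1}\rangle|=\sqrt{\beta_0(2)}\,\|P\xi_j\|\,\|P\xi_{j+1}\|\neq0 .
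$$

Choose continuous functions $f_1,\ldots,f_m$ with disjoint compact supports in $(R+1,\infty)$ and with $f_j(\lambda_j)=1$. Choose also a compactly supported continuous $f_\circ$ such that $f_\circ(x)=x$ on the spectrum of $y_z(2)$. Put
$$
b_j=f_j(\mathsf x_1)f_\circ(\mathsf x_2)f_{j+1}(\mathsf x_1)\cdots f_\circ(\mathsf x_2)f_{j+m}(\mathsf x_1).
$$
Then $f_j(y_z(1))$ is the projection onto $\C\xi_j$, and $b_j(y_z)$ is a nonzero multiple of it. By functional calculus, define
$$
b=\min\Big(1,N\sum_jb_j^*b_j\Big)\in\mathcal A .
$$
For large $N$, the operator $b(y_z)$ is the projection onto the span of $\xi_1,\ldots,\xi_m$, and thus $\varphi_z(b)\geq1/2$.

Let $a=mb/(C_1k)$ and let $z'$ be any array of rank $r\leq k$. If $\varphi_{z'}(b)>0$, then all operators $f_j(y_{z'}(1))$ are nonzero, so $C_1E(z')\geq m$ by the first paragraph. Since $0\leq b\leq1$, we have $\varphi_{z'}(a)\leq E(z')/r$ in all cases. As also $\Lambda_r(a)\geq\Psi(a)\geq0$, we conclude that $\Lambda_r(a)=0$. On the other hand,
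$$
\Lambda_\infty(a)\geq\varphi_z(a)-\frac{E(z)}m\geq\frac{m}{2C_1k}-C_2,
$$
which is positive for large $m$. The last assertion follows because a function and its closed convex hull have the same Legendre transform.
\hfill $\blacksquare$

\section{Deviations of moments}

The results of \cite{Len} are stated for moments. These are not continuous functions on $\cS$, and for growing $r$ a few very large eigenvalues suffice to change them.

Let $p$ be a self-adjoint polynomial of degree $m$ in $d$ noncommuting variables, and let $p_m$ be its homogeneous part of degree $m$. For a tuple $H$ of Hermitian matrices, write $\|H\|_2^2=\sum_u\Tr H(u)^2$. Put
$$
\kappa(p)=\sup\big\{\Tr\big(P\,p_m(\Phi^0(H))\big):\ \|H\|_2\leq1\big\}\in[0,\infty),
$$
where the supremum runs over matrices of all sizes and over all orthogonal projections $P$, with $\Phi^0$ given by (\ref{Phi}). For instance, $\kappa(x^m)=1$ for $m\geq 2$ if $d=1$ and all variances equal one.

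\begin{Theorem}\label{moments}
Suppose that $r\to\infty$ and $r=o(n)$, and let $p$ be a self-adjoint polynomial of degree $m\geq3$. Then, for every $t>0$,
$$
\lim_{n\to\infty}\frac1{nr^{2/m}}\log\PP\big(\tau_1(p(M))\geq\Psi(p)+t\big)=-\frac12\Big(\frac t{\kappa(p)}\Big)^{2/m},
$$
where the right-hand side is $-\infty$ if $\kappa(p)=0$.
\end{Theorem}
{\it Proof.}
Let $\mathcal D_n$ be the set of tuples $X$ for which the event in the statement occurs. For $\varepsilon>0$, let $\mathcal G_n$ be the set of tuples $X$ such that $\|X(u)\|\leq3$ for all $u$ and $|\tau_1(p(\Phi(X)))-\Psi(p)|\leq\varepsilon$. By Corollary \ref{lln}, $\PP(\mathcal G_n)\to1$.

Fix $s>0$, and let $X\in\mathcal G_n$ and $\|H\|_2\leq sr^{1/m}$. Expand $\Tr(P\,p(\Phi(X)+\Phi^0(H)))$ according to the number $j$ of factors which depend on $H$. The terms with $j=1$ are $O(\sqrt r\,\|H\|_2)$, and those with $2\leq j<m$ are $O(\|H\|_2^j)$. As $m\geq3$ and $r\to\infty$, all of them are $o(r)$. Thus, uniformly in such $X$ and $H$,
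\begin{equation}\label{shift}
\tau_1\big(p(\Phi(X+H))\big)=\tau_1\big(p(\Phi(X))\big)+\frac1r\Tr\big(P\,p_m(\Phi^0(H))\big)+o(1).
\end{equation}

Suppose first that $\kappa(p)s^m<t$. By (\ref{shift}), for small $\varepsilon$ and large $n$, the set $\mathcal D_n$ does not meet the $sr^{1/m}$-neighborhood of $\mathcal G_n$. For a standard Gaussian measure, the complement of the $R$-neighborhood of a set of measure at least $1/2$ has measure at most $e^{-R^2/2}$, by the isoperimetric inequality \cite{Led}. Since $\sqrt nX$ is a standard Gaussian vector for the norm $\|\cdot\|_2$, we obtain
$$
\PP(\mathcal D_n)\leq\exp(-ns^2r^{2/m}/2).
$$

Suppose now that $\kappa(p)s^m>t$. Choose a projection and a tuple $H_0$ of fixed size such that $\|H_0\|_2\leq s$ and $\Tr(P\,p_m(\Phi^0(H_0)))>t$. Since $r$ and $n-r$ tend to infinity, we can embed $H_0$ into the $n\times n$ matrices, respecting the two blocks. Let $H=r^{1/m}H_0$. By (\ref{shift}), we have $\mathcal G_n+H\subseteq\mathcal D_n$ for small $\varepsilon$ and large $n$.

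The variable $Y=n\sum_u\Tr(X(u)H(u))$ is centered with variance $n\|H\|_2^2$. Hence, for large $n$, with probability at least $1/2$ we have both $X\in\mathcal G_n$ and $Y\leq2\sqrt n\|H\|_2$. Translating the Gaussian density, we get
$$
\PP(\mathcal D_n)\geq\EE\big[1_{\mathcal G_n}e^{-Y-n\|H\|_2^2/2}\big]
\geq\frac12\exp\big(-ns^2r^{2/m}/2-2s\sqrt n\,r^{1/m}\big).
$$
It remains to let $s$ tend to $(t/\kappa(p))^{1/m}$ from each side, or to infinity if $\kappa(p)=0$.
\hfill $\blacksquare$\\

Lower tails are obtained by applying the theorem to $-p$. The theorem also shows that the restriction to bounded test functions in Theorem \ref{main} cannot simply be removed: if $\kappa(p)>0$ and $r\to\infty$, then deviations of $\tau_1(p(M))$ have zero cost at the speed $nr$.

\end{document}
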